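# Exact maximum likelihood estimates for HyperLogLog sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood estimators for HyperLogLog sketches maximize a Poisson approximation of the likelihood, because the exact likelihood is regarded as intractable. This paper determines how far apart the two maxima can be. If at most half of the registers are saturated, the exact estimate is the Poisson estimate rounded down, or one less. This holds for every such state, for any number of registers, and at any cardinality. A correction term and two fast tests decide between the two candidates outside a narrow range. For arbitrary states, and for related sketches such as PCSA and UltraLogLog, we obtain a logarithmic bound with optimal leading coefficient. The main tool is a two-sided inequality for the ratio of consecutive likelihoods, which follows from the Brunn–Minkowski theorem.

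## 1 Introduction

A HyperLogLog sketch [1] summarizes a set of $n$ distinct elements in $m$ small registers. Each element updates only one register, so the register values are dependent. Ertl [2] wrote down their exact distribution and noted that it is hard to work with. He let $n$ be Poisson distributed, which makes the registers independent, and gave a fast algorithm for the maximum likelihood estimate $\hat\lambda$ of the Poisson rate. The same approximation underlies the maximum likelihood estimators of UltraLogLog [3] and ExaLogLog [4].

The existing justifications are statistical. They rest on simulations [2, 3], on depoissonization of expectations [1, 2, 5], or on asymptotic efficiency [6]. Nonasymptotic results for fixed $n$ concern the tails of the original estimator [7]. The exact likelihood has been maximized when every element updates every register, in which case it factorizes [8]. With a single update per element, Hehir, Ting, and Cormode [9] describe exact maximum likelihood estimation as computationally infeasible and, following Ting [10], use a composite likelihood.

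This leaves a basic question. *Given the register values, how far is $\hat\lambda$ from the integer $\hat n$ that maximizes the true likelihood?* The Poisson model perturbs the cardinality by about $\sqrt n$, which for $n<m$ exceeds the estimation error itself. One might therefore expect a large difference, at least for unusual states. We show that

$$\hat n\in\{\lfloor\hat\lambda\rfloor-1,\ \lfloor\hat\lambda\rfloor\}$$

whenever at most half of the registers are saturated. For every state that is neither empty nor fully saturated we show $0<\hat\lambda-\hat n\le 2+\log(m+1)$. These bounds are deterministic, so in the first case the absolute errors of the two estimates always differ by less than two elements. We are not aware of an earlier bound on $\hat\lambda-\hat n$ that holds for all states.

The statement resembles Darroch's rule that the mode of a sum of independent Bernoulli variables lies within one of its mean [11]. That rule needs a generating function with real zeros, which we do not have. Log-concavity of the exact likelihood follows from Walkup's theorem on binomial convolutions [12], but does not locate the maximum. The inequality $\hat n<\hat\lambda$ is close in spirit to comparisons between closed and open queueing networks [13, 14]. For equal cell probabilities the likelihood can be a multiple of a Stirling number, whose saddle point asymptotics are classical [15].

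### 1.1 Outline

Section 2 describes both likelihoods. In Section 3 we bound the ratio of consecutive exact likelihoods and derive conditions for increase and decrease. Section 4 turns them into bounds on $\hat\lambda-\hat n$, discusses sharpness, and treats other sketches. Section 5 presents the correction term and an algorithm. Open problems follow in Section 6, and Section 7 concludes. Three longer calculations are given in the appendices.

## 2 Likelihood of a sketch state

### 2.1 Required, forbidden, and free cells

A $(p,q)$-HyperLogLog sketch has $m=2^p$ registers with values in $\{0,\dots,q+1\}$. Let $C_k$ be the number of registers with value $k$. A register with value $q+1$ is *saturated*.

We assume an ideal hash function and use the cell description of sketches from [6, 16]. Each distinct element independently hits one cell $(j,k)$, where $1\le j\le m$ and $1\le k\le q+1$, with probability $2^{-\min(k,q)}/m$. Register $j$ stores the largest $k$ for which $(j,k)$ was hit, or zero if there is none.

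A state divides the cells into three classes. If register $j$ has value $k\geq1$, then $(j,k)$ is *required*, the cells above it are *forbidden*, and those below it are *free*. All cells of a zero register are forbidden. The state occurs exactly if every required cell and no forbidden cell is hit.

Let $b_1,\dots,b_r$ be the probabilities of the $r=m-C_0$ required cells, and let $b$ be their sum. Let $s$ and $a$ be the total forbidden and free probabilities, so that $a+b+s=1$. We exclude the empty state ($r=0$) and the fully saturated state ($s=0$), and put $\omega:=b/s$.

We have $s=\frac1m\sum_{k=0}^qC_k2^{-k}\ge(m-C_{q+1})2^{-q}/m$ and $b\le s+C_{q+1}2^{-q}/m$. Therefore

$$\omega\le\frac{m}{m-C_{q+1}}.\tag{1}$$

A register with value $k\in[1,q]$ contributes $(1-\frac32 2^{-k})/m\ge\frac1{4m}$ to $a+b/2$, and a saturated one contributes at least $\frac1{2m}$. Since $b_i\le\frac1{2m}$ for $q\ge1$, and $b_i=\frac1m$ for $q=0$, this gives

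$$a+\frac b2\ge\frac r{4m}\qquad\text{and}\qquad a+\frac b2\ge\frac r2\max_ib_i.\tag{2}$$

Only (1) and (2) are specific to HyperLogLog. Section 3 and Theorem 2 hold for any $a\ge0$, $b_i>0$, $s>0$ with $a+b+s=1$.

### 2.2 Exact likelihood and Poisson approximation

With $b_T:=\sum_{i\in T}b_i$, inclusion-exclusion gives the probability of the state after $n$ distinct insertions,

$$L(n)=\sum_{T\subseteq\{1,\dots,r\}}(-1)^{r-|T|}(a+b_T)^n.\tag{3}$$

It is zero for $n<r$, positive for $n\ge r$, and tends to zero. We write $\hat n$ for any of its maximizers. The exponential generating function is

$$F(\lambda):=\sum_nL(n)\frac{\lambda^n}{n!}=e^{a\lambda}\prod_{i=1}^r(e^{b_i\lambda}-1).\tag{4}$$

The Poisson likelihood is $e^{-\lambda}F(\lambda)$. Its maximizer $\hat\lambda$, the estimate of [2], is the unique solution of

$$\sum_{i=1}^r\frac{b_i}{e^{b_i\lambda}-1}=s.\tag{5}$$

### 2.3 Auxiliary functions

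For $y>0$ we define

$$\varphi(y):=\frac y{e^y-1},\quad z(y):=y+\varphi(y),\quad\chi(y):=\frac y2\coth\frac y2-1,\quad w(y):=\frac{(y/2)^2}{\sinh^2(y/2)}.\tag{6}$$

Direct calculation gives $z=y/(1-e^{-y})=1+y/2+\chi$, $\;w=\varphi z=\varphi-y\varphi'$, and $y^2\varphi''=2w\chi$. The expansions $\chi=\sum_{k\ge1}2y^2/(y^2+4\pi^2k^2)$ and $1/w=1+y^2/12+\cdots$, the latter with nonnegative coefficients, show

$$0<\chi\le\frac{y^2}{12},\qquad\varphi\le w\le\frac1{1+y^2/12},\qquad-\frac12\le\varphi'\le0.\tag{7}$$

The function $w$ decreases and $\chi$ increases. The quotient $\chi(y)/y$ also increases, because its derivative is $(1-w)/y^2$.

Let $y_i:=b_i\hat\lambda$ and $I:=\sum_iw(y_i)$. Equation (5) states that $\sum_i\varphi(y_i)=s\hat\lambda$. Together with $a+b+s=1$ this implies

$$\sum_iy_i=\omega\sum_i\varphi(y_i),\tag{8}$$

$$\hat\lambda-r=a\hat\lambda+\sum_i(z(y_i)-1)\ge\Big(a+\frac b2\Big)\hat\lambda>0,\tag{9}$$

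$$r\le\sum_iz(y_i)=(1+\omega)\sum_i\varphi(y_i)\le(1+\omega)I.\tag{10}$$

## 3 Ratio of consecutive likelihoods

In this section $n>r$ is an integer, and

$$d:=n-r,\qquad\delta:=\hat\lambda-n,\qquad\tau:=\frac{L(n)}{nL(n-1)}.$$

### 3.1 Reduction to a single cell

Fix a required cell $i$ and let $Q_i:=\prod_{l\ne i}[0,b_l]$. Writing finite differences as integrals, we define for $t\in[0,b_i]$

$$B_i(t):=\sum_{T\not\ni i}(-1)^{r-1-|T|}(a+t+b_T)^{n-1}=\frac{(n-1)!}{d!}\int_{Q_i}\Big(a+t+\sum_{l\ne i}u_l\Big)^{d}\,\mathrm du.\tag{11}$$

For $r=1$ this is $(a+t)^{n-1}$. Comparison with (3) gives

$$L(n-1)=B_i(b_i)-B_i(0),\qquad L(n)=n\int_0^{b_i}B_i(t)\,\mathrm dt.\tag{12}$$

The function $B_i$ has two opposite convexity properties.

First, $B_i^{1/d}$ is convex, because up to a constant it is the $L^d(Q_i)$ norm of a function that is affine in $t$.

Second, $B_i^{1/(n-1)}$ is concave. Consider the convex body

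$$\Big\{(t,u,v)\in[0,b_i]\times Q_i\times\mathbb R^d:\ 0\le v_k\le a+t+\textstyle\sum_lu_l\ \text{ for all }k\Big\}\subset\mathbb R^n.$$

The volume of its section at $t$ is proportional to $B_i(t)$. By Brunn's theorem, a form of the Brunn–Minkowski inequality [17], the $(n-1)$-th root of the volume of parallel hyperplane sections of a convex body in $\mathbb R^n$ is concave on its support.

We can therefore bound the integral in (12) from both sides by replacing a root of $B_i$ with its chord. For integers $j\ge1$ and $\xi\ge0$ let

$$M_j(\xi):=\frac1{j+1}\sum_{k=0}^j(1+\xi)^{1-k/j}\,\xi^{k/j}.\tag{13}$$

This is the mean over an interval of a function that runs from $\xi$ to $1+\xi$ and has an affine $j$-th root. With $\xi_i:=B_i(0)/L(n-1)$, the function $B_i/L(n-1)$ runs from $\xi_i$ to $1+\xi_i$. Hence

$$b_iM_{n-1}(\xi_i)\ \le\ \tau\ \le\ b_iM_d(\xi_i)\qquad\text{for every }i.\tag{14}$$

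One more identity ties the $\xi_i$ together. The last of $n$ elements either preserves the given state or completes it. Since $B_i(0)$ is the probability that $n-1$ elements avoid the forbidden cells and hit all required cells except $i$, we have $L(n)=(1-s)L(n-1)+\sum_ib_iB_i(0)$. Equivalently,

$$\sum_ib_i\xi_i=s+n\Big(\tau-\frac1n\Big).\tag{15}$$

### 3.2 Properties of $M_j$

As an average of weighted geometric means, $M_j$ is concave. Substituting $\xi(y):=1/(e^y-1)$ and summing the geometric series gives $(j+1)M_j(\xi(y))=\frac12\coth\frac y2+\frac12\coth\frac y{2j}$. Thus

$$M_j(\xi(y))=\frac{1+g_j(y)}y,\qquad g_j(y):=\frac{\chi(y)+j\chi(y/j)}{j+1}.\tag{16}$$

Let $w_j(y):=1/M_j'(\xi(y))$. Differentiating the closed form and the sum (13), respectively, yields

$$\frac1{w_j(y)}=\frac{1+j\,w(y/j)/w(y)}{j+1}=\frac2{j+1}\sum_{k=0}^j\Big(1-\frac kj\Big)\cosh\frac{ky}j.\tag{17}$$

From (7) and the monotonicity of $\chi(y)/y$ we get

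$$\frac{\chi(y)}{j+1}\le g_j(y)\le\min\Big(\frac{2\chi(y)}{j+1},\ \frac{y^2}{12j}\Big).\tag{18}$$

Using $w\le1$ in the first expression of (17), and $\cosh x\ge1+x^2/2$ with $\sum_k(j-k)k^2=j^2(j^2-1)/12$ in the second, we get

$$w(y)\le w_j(y)\le\frac{12j}{12j+(j-1)y^2}\le1.\tag{19}$$

### 3.3 Condition for a decreasing likelihood

Suppose $L(n)\ge L(n-1)$, that is, $\tau\ge1/n$. Put $x_i:=b_i(n+\chi(b_in))$. Since $x_i\ge b_in$, (16) and (18) give

$$b_iM_{n-1}(\xi(x_i))\ge\frac{b_i}{x_i}\Big(1+\frac{\chi(b_in)}n\Big)=\frac1n.$$

By (19) we have $M_{n-1}'\ge1$. The left inequality of (14) then shows $b_i(\xi_i-\xi(x_i))\le\tau-1/n$, which is trivial if $\xi_i\le\xi(x_i)$. Summing over $i$ and using (15) gives

$$s+(n-r)\Big(\tau-\frac1n\Big)\le\sum_ib_i\xi(x_i).$$

Consequently, **$L(n)\ge L(n-1)$ implies**

$$s\le\sum_{i=1}^r\frac{b_i}{\exp\big(b_i(n+\chi(b_in))\big)-1}.\tag{20}$$

For $n\ge\hat\lambda$ the right side is smaller than $s$, by (5) and $\chi>0$. So $L(n)<L(n-1)$ for all $n\ge\hat\lambda$, and in particular $\hat n<\hat\lambda$.

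### 3.4 Condition for an increasing likelihood

Now suppose $L(n)\le L(n-1)$, that is, $\tau\le1/n$. Assume we have numbers $v_i\in(0,1]$ and $\varepsilon_i$ with

$$v_i\Big(M_d(\xi)-\frac{1+\varepsilon_i}{y_i}\Big)\le\xi-\xi(y_i)\qquad\text{for all }\xi\ge0.\tag{21}$$

We insert $\xi=\xi_i$, multiply by $b_i$, and sum. The right inequality of (14), together with (15) and (5), gives

$$\sum_iv_i\Big(\frac1n-\frac{1+\varepsilon_i}{\hat\lambda}\Big)\le\Big(n-\sum_iv_i\Big)\Big(\tau-\frac1n\Big)\le0.$$

Hence $\delta\sum_iv_i\le n\sum_iv_i\varepsilon_i$. We use two choices in (21).

The first is the tangent of the concave function $M_d$ at $\xi(y_i)$, for which $v_i=w_d(y_i)$ and $\varepsilon_i=g_d(y_i)$. Thus **$L(n)\le L(n-1)$ implies**

$$\delta\sum_iw_d(y_i)\le n\sum_iw_d(y_i)\,g_d(y_i).\tag{22}$$

The second choice has weights that do not depend on $d$. Let $\Lambda(\xi):=1/\log(1+1/\xi)$, which is concave as the limit of the $M_j$. We have $M_1(\xi)=\xi+\frac12$, and (16) and (18) give

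$$M_d\le\frac{(d-1)\Lambda+2M_1}{d+1}.$$

Define $\psi(y):=y-1+e^{-y}=y-y/z(y)$. With $w,z,\psi$ evaluated at $y$, we have

$$w\Big(\Lambda(\xi)-\frac1y\Big)\le\xi-\xi(y),$$

$$w\Big(M_1(\xi)-\frac1y\Big)\le\xi-\xi(y)+\frac wy\Big(\frac1z+\frac y2-1\Big)\le\xi-\xi(y)+\frac{w\psi}{2y}.$$

The first line is the tangent inequality for $\Lambda$. The second uses $w\le1$ and $\xi(y)=w/(yz)$, and then $z\ge1+y/2$. So (21) holds with $v_i=w(y_i)$ and $\varepsilon_i=\psi(y_i)/(d+1)$, and **$L(n)\le L(n-1)$ also implies**

$$(d+1)\,\delta\le nD,\qquad D:=\frac1I\sum_iw(y_i)\psi(y_i).\tag{23}$$

## 4 Inequalities for the exact estimate

### 4.1 HyperLogLog sketches

Consider a HyperLogLog state with $C_{q+1}\le m/2$. By (1) we have $\omega\le2$, and $\omega\le1$ if $C_{q+1}=0$. Let $n>r$ satisfy (22) with $\delta>0$. Since $\hat\lambda-r=d+\delta$, (2) and (9) give

$$ry_i\le2(d+\delta).\tag{24}$$

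*Case $d\ge2$.* By (18), (19), and the inequality of arithmetic and geometric means,

$$d\,w_d(y)g_d(y)\le\frac{dy^2}{12d+(d-1)y^2}\le y\sqrt{\frac d{48(d-1)}}\le\frac y{\sqrt{24}}.$$

By (18) and (24),

$$r\,w_d(y_i)g_d(y_i)\le\frac{ry_i^2}{12d}\le y_i\,\frac{2+\delta}{12}.$$

Moreover $\sum_iw_d(y_i)\ge\sum_i\varphi(y_i)=\sum_iy_i/\omega$. As $n=d+r$ and $1/\sqrt{24}+1/6<3/8$, inequality (22) becomes

$$\delta<\omega\Big(\frac38+\frac\delta{12}\Big).$$

This gives $\delta<9/10$ for $\omega\le2$, and $\delta<9/22$ for $\omega\le1$.

*Case $d=1$.* Here $w_1=1$ and $g_1=\chi$, so (22) gives $r\delta\le\frac{r+1}{12}\sum_iy_i^2$. If $r=1$, then $y_1=\log(1+\omega)$ by (8), and $\delta\le(\log3)^2/6<1/4$. If $r\ge2$, we use (24) and $\sum_iy_i<\omega r$ to obtain

$$\delta<\frac{r+1}{6r}\,\omega(1+\delta)\le\frac\omega4(1+\delta).$$

This gives $\delta<1$ for $\omega\le2$, and $\delta<1/3$ for $\omega\le1$.

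In every case $L(n)\le L(n-1)$ forces $\delta<1$, and even $\delta<1/2$ if no register is saturated. Together with Section 3.3 and $L(r)>L(r-1)=0$, this proves the main result.

**Theorem 1.** *For every nonempty HyperLogLog state with $C_{q+1}\le m/2$,*

$$L(n)>L(n-1)\ \text{ for }r\le n\le\hat\lambda-1,\qquad L(n)<L(n-1)\ \text{ for }n\ge\hat\lambda.$$

*Hence $L$ is unimodal and $\hat n\in\{\lfloor\hat\lambda\rfloor-1,\lfloor\hat\lambda\rfloor\}$. If no register is saturated, then $\hat\lambda-\frac32<\hat n<\hat\lambda$.*

### 4.2 Arbitrary states

We now drop (1) and (2). Let $n>r$ and $L(n)\le L(n-1)$. The function $w$ decreases, $\psi$ increases, and $\psi\le z-1$ because $\varphi=ze^{-y}\ge e^{-y}$. Chebyshev's sum inequality and (9) therefore give

$$rD\le\sum_i\psi(y_i)\le\hat\lambda-r=d+\delta.$$

Inserting this into (23) yields $(d+1)\delta\le dD+d+\delta$, that is, $\delta\le1+D$. We apply this with $n=\hat n+1$. Appendix A shows $D\le\log(1+\omega)$, so we obtain the following.

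**Theorem 2.** *For all $a\ge0$, $b_1,\dots,b_r>0$, and $s>0$ with $a+b+s=1$, every maximizer of (3) satisfies*

$$0<\hat\lambda-\hat n\le2+D\le2+\log(1+b/s).$$

*In particular, $\hat\lambda-\hat n\le2+\log(m+1)$ for every HyperLogLog state that is neither empty nor fully saturated.*

### 4.3 Sharpness

Both values in Theorem 1 occur. If $q\ge1$ and all registers equal 1, then $\hat\lambda=2m\log2$ and $L(n)=m!\,S(n,m)/(2m)^n$, where $S$ denotes the Stirling numbers of the second kind.

| $m$ | $\hat\lambda$ | Stirling numbers | $\hat n$ |
|---|---|---|---|
| 4 | 5.545… | $S(4,4)=1,\ S(5,4)=10,\ S(6,4)=65$ | $5=\lfloor\hat\lambda\rfloor$ |
| 8 | 11.090… | $S(9,8)=36,\ S(10,8)=750,\ S(11,8)=11880$ | $10=\lfloor\hat\lambda\rfloor-1$ |

The coefficient of the logarithm in Theorem 2 cannot be reduced. For $r=1$ and $a=0$ we have $\hat n=1$ and $\hat\lambda=\log(1+\omega)/(1-s)$. Thus $\hat\lambda-\hat n>\log(1+\omega)-1$.

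Some condition on saturation is also necessary in Theorem 1. Take $q=0$, which is linear counting [18], and $C_0=1$. Then $\hat\lambda=m\log m$. Either $\hat n=r=m-1$, or (20) gives $\hat n+\chi(\hat n/m)\le\hat\lambda$. Since $\chi(y)\ge y/2-1$, both cases imply $\hat\lambda-\hat n\ge\frac12\log m-O(1)$. The worst case over all HyperLogLog states therefore has order exactly $\log m$.

### 4.4 Other sketches

Theorem 2 applies whenever each element hits one cell and a state specifies which cells are required, forbidden, and free. This includes PCSA [19], UltraLogLog, and ExaLogLog. An UltraLogLog register also records whether the two cells below its maximum were hit. Without saturated registers we have $b\le7s$, so $\hat\lambda-\hat n\le2+\log8<4.1$.

PCSA records all cells, and $b/s$ grows with the cardinality. The bound $2+D$ nevertheless stays constant. Consider a state without saturated registers and with $R$ nonzero registers. Within a register the values $y_i$ are distinct terms of a geometric sequence with ratio 2. Since $w\psi=O(\min(y^2,1/y))$, we get $DI=O(R)$.

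The highest required cell of a register has the same probability as all cells above it together, and those are forbidden. The $y_i$ of these $R$ highest cells therefore sum to at most $s\hat\lambda\le I$. As $y+w(y)\ge1$, it follows that $R\le2I$. Hence $\hat\lambda-\hat n$ is bounded by an absolute constant for all PCSA states without saturated registers.

## 5 Computation of the exact estimate

In this section we again consider nonempty HyperLogLog states with $C_{q+1}\le m/2$.

### 5.1 Correction term

Which of the two candidates wins depends on the fractional part of $\hat\lambda$. Define

$$G:=\sum_iw(y_i)\chi(y_i),\qquad\eta:=\frac GI+\frac G{\hat\lambda-I}.\tag{25}$$

By (7) we have $w\chi\le y^2/(12+y^2)\le y/\sqrt{48}$. By (8) and (9), both $I$ and $\hat\lambda-I\ge\hat\lambda-r$ are at least $\frac12\sum_iy_i$. Thus $0<\eta\le4/\sqrt{48}<0.58$. Appendix B shows that $\hat\lambda-\eta$ is the point where the likelihood turns.

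**Theorem 3.** *There is an absolute constant $c$ such that, with $\varepsilon:=c\big(\frac1r+\frac1{\hat\lambda-r}\big)$,*

$$L(n)>L(n-1)\ \text{ for }r\le n<\hat\lambda-\eta-\varepsilon,\qquad L(n)<L(n-1)\ \text{ for }n>\hat\lambda-\eta+\varepsilon.$$

*Hence $\hat n=\lfloor\hat\lambda-\eta\rfloor$ unless $\hat\lambda-\eta$ is within $\varepsilon$ of an integer.*

By (2) and (9) we have $\varepsilon\le5cm/r^2$. This is $O(1/m)$ once a constant fraction of the registers is nonzero. In the second example of Section 4.3, $\eta\approx0.129$ and $\lfloor\hat\lambda-\eta\rfloor=10$, as required.

The typical size of $\eta$ can be illustrated by a heuristic calculation, which is not used in any proof. For $m\ll\hat\lambda\ll2^{p+q}$, replacing the $C_k$ by their expectations and the sums by integrals gives $\eta\approx1-3(\zeta(3)-1)/(\zeta(2)-1)\approx0.060$.

### 5.2 Exact estimation algorithm

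Conditions (20) and (22) contain no unspecified constants, so they can certify the answer. This leads to Algorithm 1. By Theorem 1 and Section 3, the returned set contains every maximizer of $L$.

**Algorithm 1.** Exact estimate from the multiplicities $C_0,\dots,C_{q+1}$, where $C_0<m$ and $C_{q+1}\le m/2$.

```
λ ← solution of (5)
n ← ⌊λ⌋
if n = r            return {n}
if (20) is false    return {n − 1}
if (22) is false    return {n}
return {n − 1, n}
```

The solver of [2] can be used in the first step, with its tolerance tightened until $\lfloor\hat\lambda\rfloor$ is determined. Registers with equal values contribute equal terms, so each test needs only $O(q+1)$ evaluations of elementary functions. The last line is reached only in a narrow range, as Appendix C shows.

**Theorem 4.** *If $\hat\lambda\ge2r+2$, Algorithm 1 returns a single value, which is the exact estimate, unless the fractional part of $\hat\lambda$ equals $G/I+O(r/\hat\lambda)$. The implied constant is absolute.*

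## 6 Future work

In the narrow range left by Theorems 3 and 4, the two candidates can be separated by evaluating (3). We do not know whether this last comparison is always possible in time polynomial in $m$ and $q$.

The joint estimator for two sketches [2] is not covered. Equal register values can be caused by one common element or by two different elements, so the likelihood does not have the product form (4). It would be interesting to know for which pairs of states the exact and Poisson estimates of the intersection stay within a constant of each other.

## 7 Conclusion

For a single HyperLogLog sketch with at most half of its registers saturated, the Poisson approximation changes the maximum likelihood estimate by less than two elements. For other states the difference is at most logarithmic in the number of registers, and this order is attained. The exact likelihood is an alternating sum that can have exponentially many terms, but its maximum can be found, apart from a choice between two adjacent integers in borderline cases, by solving the Poisson equation and performing two short tests.

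## A Bound for $D$

Let $Y:=\log(1+\omega)$. We claim that for all $y>0$

$$w(y)\,(\psi(y)-Y)\le\varphi(Y)\,(y-\omega\varphi(y)).$$

Summed over the $y_i$, the right side vanishes by (8), which gives $D\le Y$.

To prove the claim, divide by $\varphi(y)$ and use $w=\varphi z$, $\;z\psi=y(z-1)$, and $\omega\varphi(Y)=Y$. The claim becomes

$$(y-Y)(z(y)-1)\le\varphi(Y)(e^y-1).$$

This is clear for $y\le Y$. For $y=Y+t$ with $t>0$, the left side is at most $t(z(Y)+t-1)$, because $z'\le1$. The right side is at least $\varphi(Y)e^Y(e^t-1)=z(Y)(e^t-1)$. Since $z(Y)\ge1$, the right side exceeds the left by at least

$$z(Y)(e^t-1-t)-t(t-1)\ge e^t-1-t^2\ge0.$$

## B Analysis of the correction term

We prove Theorem 3 by the saddle point method. All implied constants are absolute. If $\varepsilon\ge1$, the claim follows from Theorem 1 and $0<\eta<1$. We may therefore assume that $r$ and $\hat\lambda-r$ exceed $c$, which will be chosen large. By Theorem 1 it suffices to consider an integer $n$ with $0<\delta<1$.

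Define

$$\mu(t):=\frac{tF'(t)}{F(t)}=(a+b)t+\sum_i\varphi(b_it),\qquad G(t):=\sum_iw(b_it)\chi(b_it),$$

so that $t^2\mu''(t)=2G(t)$. Let $U:=(a+b)n$ and $V:=n\mu'(n)$. By (7) we have $U/2\le V\le U$. By (9) and $z-1\le y$ we have $U\ge\hat\lambda-r-1$. Moreover $\mu(\hat\lambda)=\hat\lambda$ and $0\le\mu'\le1$, so $\beta:=\mu(n)-n+\frac12$ is bounded.

The numbers $P_k:=L(k)n^k/(k!\,F(n))$ form a probability distribution with $P_n/P_{n-1}=L(n)/L(n-1)$. Its characteristic function is $\Phi(\theta)=F(ne^{\mathrm i\theta})/F(n)$. Fourier inversion gives

$$2\pi(P_n-P_{n-1})=\int_{-\pi}^{\pi}2\sin\frac\theta2\ \operatorname{Im}\big(\Phi(\theta)e^{-\mathrm i(n-1/2)\theta}\big)\,\mathrm d\theta.\tag{26}$$

For $x>0$ we have

$$\Big|\int_0^1e^{xte^{\mathrm i\theta}}\mathrm dt\Big|\le\int_0^1e^{xt\cos\theta}\,\mathrm dt\le e^{-x(1-\cos\theta)/2}\int_0^1e^{xt}\,\mathrm dt.$$

The second step holds because $\int_0^1e^{ut}\mathrm dt=e^{u/2}\sinh(u/2)/(u/2)$, where the last quotient increases with $|u|$. Applying this to each factor of (4) gives

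$$|\Phi(\theta)|\le e^{-U(1-\cos\theta)/2}\le e^{-U\theta^2/\pi^2}\qquad(|\theta|\le\pi).$$

All zeros of $F$ lie on the imaginary axis. Hence $\Psi(u):=\log(F(ne^u)/F(n))$ is analytic for $|u|<\pi/2$, with $\Psi'(u)=\mu(ne^u)$. In the sector $|\arg x|\le3/2$ we have $\varphi(x)-1=O(|x|)$, so $\Psi'(u)-r=O(U)$ for $|u|\le3/2$. By Cauchy's estimates, the derivatives of $\Psi$ of orders 2 to 5 are $O(U)$ for $|u|\le1$. Also $\Psi''(0)=V$ and $\kappa:=\Psi'''(0)=V+2G(n)$.

For $|\theta|\le1$ we thus have $\Phi(\theta)e^{-\mathrm i(n-1/2)\theta}=|\Phi(\theta)|e^{\mathrm i\alpha(\theta)}$ with

$$|\Phi(\theta)|=e^{-V\theta^2/2}+O\big(U\theta^4e^{-U\theta^2/\pi^2}\big),$$

$$\sin\alpha(\theta)=\beta\theta-\frac{\kappa\theta^3}6+O\big(|\theta|^3+U|\theta|^5+U^3|\theta|^9\big).$$

We insert these and $2\sin(\theta/2)=\theta+O(|\theta|^3)$ into (26). Every error term is $O(U^k\theta^{2k+4}e^{-U\theta^2/\pi^2})$ for some bounded $k\ge0$, and integrates to $O(U^{-5/2})$. The range $|\theta|>1$ contributes an exponentially small amount. The two remaining Gaussian integrals give

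$$\sqrt{2\pi}\,V^{3/2}(P_n-P_{n-1})=\beta-\frac\kappa{2V}+O\Big(\frac1V\Big)=\mu(n)-n-\frac{G(n)}V+O\Big(\frac1V\Big).\tag{27}$$

It remains to move from $n$ to $\hat\lambda$. From $w=\varphi-y\varphi'$ we get $\mu'(\hat\lambda)=1-I/\hat\lambda$. Both $G(t)$ and $tG'(t)$ are $O(r)$, and $r<\hat\lambda$. Therefore

$$\mu(n)-n=\frac{\delta I}{\hat\lambda}+O\Big(\frac r{\hat\lambda^2}\Big),\qquad V=\hat\lambda-I+O(1),\qquad G(n)=G+O(1).$$

As $G\le\hat\lambda-I$, the right side of (27) equals $\delta I/\hat\lambda-G/(\hat\lambda-I)+O(1/(\hat\lambda-I))$. After multiplication by $\hat\lambda/I$ it becomes

$$\delta-\eta+O\Big(\frac1I+\frac1{\hat\lambda-I}\Big).$$

This has the sign of $L(n)-L(n-1)$. Since $I\ge r/3$ by (10), and $\hat\lambda-I\ge\hat\lambda-r$, Theorem 3 follows for sufficiently large $c$.

## C Width of the undecided range

Let $\hat\lambda\ge2r+2$ and $n=\lfloor\hat\lambda\rfloor$, so that $d\ge\hat\lambda/2\ge2$. Assume that both (20) and (22) hold. Recall that $I\ge r/3$ and $G\le I$.

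The power series of $1/w$ gives $1/w(y/d)\le1+4/(d^2w(y/2))$, and we have $w(y)/w(y/2)=1/\cosh^2(y/4)$. By (17) and (19),

$$w(y)\le w_d(y)\le\Big(1+\frac1d\Big)\frac{w(y)}{w(y/d)}\le w(y)+O\Big(\frac{e^{-y/2}}d\Big).$$

Also $(d+1)g_d(y)=\chi(y)+O(y^2/d)$. Hence (22) implies

$$\delta\le\frac n{d+1}\cdot\frac{G+O(r/d)}I=\frac GI+O\Big(\frac r{\hat\lambda}\Big).$$

For the opposite direction, let $f_i(t):=b_i/(e^{b_it}-1)$. Then $f_i'(\hat\lambda)=-w(y_i)/\hat\lambda^2$. The second derivative $f_i''(t)=2w(b_it)(1+\chi(b_it))/t^3$ decreases in $t$, and is therefore $O(e^{-y_i/4}/\hat\lambda^3)$ for $t\ge\hat\lambda/2$.

Put $h_i:=\chi(b_in)-\delta$. Since $0\le\chi'\le1/2$, we have $|h_i|\le1+y_i$ and $h_i=\chi(y_i)-\delta+O(y_i/\hat\lambda)$. Condition (20) and Taylor's formula give

$$s\le\sum_if_i(\hat\lambda+h_i)=s-\frac{G-\delta I}{\hat\lambda^2}+O\Big(\frac r{\hat\lambda^3}\Big).$$

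Thus $\delta\ge G/I-O(1/\hat\lambda)$, which completes the proof of Theorem 4.
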